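# Convergence of Reweighted Robust Support Vector Machines: A Short Proof from the Weights

Claude

*Autonomous unpublished manuscript*

This letter concerns the iteratively reweighted algorithm that Feng, Yang, Huang, Mehrkanoon, and Suykens (2016) designed for robust support vector classification. Their convergence theorem states that every limit point of the iterates is stationary. We give a short, self-contained proof that works with the weights. The inequality $\log t\le t-1$ shows that the change in the weights tends to zero, and the gradient of the objective at each new iterate is linear in that change. No conjugate function, limiting subproblem, Lipschitz constant, or compactness argument is needed. The same two relations yield a convergence rate that does not involve the regularization parameter.

## 1 Introduction and Motivation

A few wrong labels can distort a support vector machine trained with the squared hinge loss (L2-SVM). To limit this effect, Feng et al. (2016) introduced a robust support vector classifier (RSVC) with a smooth, nonconvex loss. They compute it by solving a sequence of weighted L2-SVM problems. The procedure is justified by their theorem 2, according to which all its limit points are stationary for RSVC. That theorem is our subject. Their generalization bound, a separate application of Rademacher complexity, is not considered here.

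**1.1 The Half-Quadratic Analysis.** The original proof builds on half-quadratic minimization (Geman & Yang, 1995; Nikolova & Ng, 2005). An auxiliary lemma, proved by cases, writes the loss as an infimum over a weight. The algorithm then becomes alternating minimization of an augmented objective. One extracts a convergent subsequence in the enlarged space, proves that its limit is optimal in each of the two blocks, and translates this back into stationarity.

**1.2 Majorization-Minimization Analyses.** The shortest earlier proofs known to us come from the theory of majorization-minimization. The loss is a concave function of the squared hinge loss, so a tangent line provides a majorizing surrogate. Wang (2020) develops this viewpoint for a large family of robust losses. Given the surrogate, there are three short ways to finish.

Razaviyayn, Hong, and Luo (2013, theorem 1) require it to be tight, majorizing, tangent, and jointly continuous. After proving descent, they use a second chain of inequalities, between consecutive terms of a subsequence, to show that a limit point minimizes its own surrogate. Lange, Won, Landeros, and Zhou (2021, proposition 2.8) use a uniform Lipschitz constant for the surrogate gradients and compare the update with a gradient step. Mairal (2013, proposition 2.1) shows that the majorization error at the new iterate is summable. He then controls the gradient of that error by a Lipschitz constant and an auxiliary gradient step.

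**1.3 Approach and Contributions.** We take from Mairal (2013) the plan of keeping the slack in the descent inequality and differentiating at the new iterate. Reading such slack as a divergence between successive weights is familiar from the EM algorithm (Chrétien & Hero, 2000). Our scalar estimate is the termwise form of the classical bound of the squared Hellinger distance by the Kullback-Leibler divergence (see Tsybakov, 2009, chap. 2). The observation made here is that, for RSVC, this estimate controls exactly the quantity that appears in the gradient, so the intermediate steps of the earlier proofs can be dropped. The results are these:

- The convergence theorem follows from one scalar inequality and one gradient identity, for any positive semidefinite kernel matrix and any starting point.
- The existence of limit points and a rate for the gradients follow by short additional arguments.
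- The proof extends to the second, logarithmic loss of Feng et al. after one line is changed.

Section 2 fixes the notation. Section 3 contains the proof and compares it with the earlier ones. Section 4 gives the additional properties, and section 5 concludes. The logarithmic loss is treated in the appendix.

## 2 The Robust Classifier and Its Algorithm

This section recalls the optimization problem and the iteration.

**2.1 Formulation of the Classifier.** Let $\{(x_i,y_i)\}_{i=1}^m$ be a sample with $y_i\in\{-1,+1\}$. Let $\mathcal K$ be its symmetric positive semidefinite kernel matrix, with columns $\mathcal K_i$, and fix $\lambda,\sigma>0$. For $\beta=(\alpha,b)\in\mathbb R^m\times\mathbb R$, the squared hinge loss and the weight of the $i$th instance are

$$
s_i(\beta)=\bigl(1-y_i(\mathcal K_i^\top\alpha+b)\bigr)_+^2,
\qquad
\omega_i(\beta)=e^{-s_i(\beta)/\sigma^2}\in(0,1],
$$

where $t_+=\max\{t,0\}$. The robust loss of the instance is $\sigma^2(1-\omega_i(\beta))$, and the objective of RSVC is

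$$
\mathcal R(\beta)=\frac{\sigma^2}{m}\sum_{i=1}^m\bigl(1-\omega_i(\beta)\bigr)+\lambda\alpha^\top\mathcal K\alpha\ \ge 0. \tag{2.1}
$$

Since $t_+^2$ has the continuous derivative $2t_+$, the functions $s_i$ and $\mathcal R$ are continuously differentiable. A point is stationary if $\nabla\mathcal R$ vanishes there.

**2.2 The Reweighted Iteration.** Each step freezes the weights and solves a weighted L2-SVM.

> **Algorithm 1** (Feng et al., 2016). Choose any $\beta^0$. For $k=0,1,\ldots$, let $\beta^{k+1}$ be any minimizer of
>
> $$
> \mathcal J_k(\beta)=\frac1m\sum_{i=1}^m\omega_i(\beta^k)\,s_i(\beta)+\lambda\alpha^\top\mathcal K\alpha. \tag{2.2}
> $$

Two points of notation deserve mention. First, the algorithm box of Feng et al. omits the factor $1/m$, which is present in their objective and their proof. Omitting it amounts to replacing $\lambda$ by $\lambda/m$. Second, several of their displays have $(y_i-\mathcal K_i^\top\alpha-b)_+$ in place of the margin residual that defines their loss. The proof in section 3 uses only that $s_i$ is nonnegative and continuously differentiable, so it covers either reading.

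## 3 Convergence Analysis

We now prove theorem 2 of Feng et al. (2016) and then examine what the proof uses.

**3.1 Stationarity of Limit Points.**

**Theorem 1.** *If $\beta^\star$ is a limit point of a sequence $\{\beta^k\}$ produced by algorithm 1, then $\nabla\mathcal R(\beta^\star)=0$.*

**Proof.** At step $k$, write the old and new weights as $\omega_i(\beta^k)=u_i^2$ and $\omega_i(\beta^{k+1})=v_i^2$, with $u_i,v_i\in(0,1]$. Since $\log t\le t-1$,

$$
\frac{u_i^2}{\sigma^2}\bigl(s_i(\beta^k)-s_i(\beta^{k+1})\bigr)
=2u_i^2\log\frac{v_i}{u_i}
\le 2u_i(v_i-u_i)
=(v_i^2-u_i^2)-(v_i-u_i)^2. \tag{3.1}
$$

Multiply by $\sigma^2/m$, sum over $i$, and add the decrease of the penalty to both sides. As $\beta^{k+1}$ minimizes $\mathcal J_k$, this gives

$$
0\le\mathcal J_k(\beta^k)-\mathcal J_k(\beta^{k+1})
\le\mathcal R(\beta^k)-\mathcal R(\beta^{k+1})-\frac{\sigma^2}{m}\sum_{i=1}^m(v_i-u_i)^2. \tag{3.2}
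$$

Thus the nonnegative numbers $\mathcal R(\beta^k)$ decrease to a limit. Hence $v_i-u_i\to0$, and so $v_i^2-u_i^2\to0$, as $k\to\infty$. Since $\nabla\mathcal J_k(\beta^{k+1})=0$, we also have

$$
\nabla\mathcal R(\beta^{k+1})=\nabla(\mathcal R-\mathcal J_k)(\beta^{k+1})
=\frac1m\sum_{i=1}^m(v_i^2-u_i^2)\,\nabla s_i(\beta^{k+1}). \tag{3.3}
$$

Along a subsequence with $\beta^{k+1}\to\beta^\star$, the left side tends to $\nabla\mathcal R(\beta^\star)$ and the right side tends to $0$. $\square$

**3.2 Relation to Earlier Proofs.** Each proof mentioned in section 1 begins with a scalar estimate that relates the weighted problem to the robust one. The proofs differ in what remains to be done afterward, as Table 1 shows.

Table 1: Work Needed Beyond the Descent of the Objective.

| Proof | Remaining steps |
|---|---|
| Feng et al. (2016) | Take limits in the augmented space, prove optimality in both blocks, eliminate the weights, and differentiate. |
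| Razaviyayn et al. (2013) | Compare with an arbitrary point through a second chain of inequalities, pass to the limiting subproblem, and combine its optimality condition with tangency. |
| Mairal (2013) | Find a uniform Lipschitz constant for the error gradient, apply the resulting quadratic bound to an auxiliary step, and use the optimality condition. |
| Lange et al. (2021) | Find a uniform Lipschitz constant for the surrogate gradient, use tangency, and apply the resulting quadratic bound to a trial step. |
| Theorem 1 | Write down the optimality condition, equation 3.3, and take the limit. |

The saving comes from applying $\log t\le t-1$ to the square roots of the weights. Applied to the weights themselves, it is the usual tangent inequality and gives only descent. Applied to their square roots, it also gives the last term of inequality 3.2. The general theorems cover problems that ours does not, and their extra steps serve that generality.

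Our proof also asks less of the algorithm. It evaluates $\mathcal J_k$ only at $\beta^k$ and $\beta^{k+1}$, and it uses neither convexity of $s_i$ nor Lipschitz continuity of $\nabla s_i$. It therefore remains valid for any inexact solver that satisfies

$$
\mathcal J_k(\beta^{k+1})\le\mathcal J_k(\beta^k)
\quad\text{and}\quad
\nabla\mathcal J_k(\beta^{k+1})\to0,
$$

since the only change is a vanishing extra term in equation 3.3. The one-sidedness of the loss, which motivated the auxiliary lemma of Feng et al., plays no role.

## 4 Further Properties of the Iteration

Nothing in this section is needed for theorem 1. We write $\mathcal R_0=\mathcal R(\beta^0)$.

**4.1 Existence of Limit Points.** In the course of their proof, Feng et al. also assert that the iterates are bounded when $\mathcal K$ is positive definite. This needs some care, because $\mathcal R(0,b)\le\sigma^2$ for every $b$, so descent alone need not control the offset. Moreover, if all labels are $+1$, every point $(0,b)$ with $b\ge1$ minimizes every $\mathcal J_k$. The assertion does hold when both classes are present.

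**Proposition 1.** *If $\mathcal K$ is positive definite and both labels occur, then every $\mathcal J_k$ has a minimizer and $\{\beta^k\}$ is bounded. In particular, limit points exist.*

**Proof.** On a sublevel set of $\mathcal J_k$, the penalty bounds $\alpha$. One instance of each label then bounds $b$, because the weights are positive. Hence a minimizer exists.

By inequality 3.2, $\lambda(\alpha^k)^\top\mathcal K\alpha^k\le\mathcal R_0$. So $\{\alpha^k\}$ is bounded, and there is a $B$ with $|\mathcal K_i^\top\alpha^k|\le B$ for all $i$ and $k$. Suppose that $b^{k+1}>1+B$. At $\beta^{k+1}$, the derivative $\partial s_i/\partial b$ then vanishes when $y_i=+1$ and is positive when $y_i=-1$. Thus $\partial\mathcal J_k/\partial b>0$, contradicting minimality. The case $b^{k+1}<-1-B$ is symmetric. $\square$

Every limit point $\beta^\star$ also solves the L2-SVM with its own weights $\omega_i(\beta^\star)$. Indeed, that problem is convex, and its gradient at $\beta^\star$ is $\nabla\mathcal R(\beta^\star)=0$.

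**4.2 A Rate for the Weights and the Gradients.** Relations 3.2 and 3.3 also give explicit bounds. With $u_i$ and $v_i$ as in step $k$ and Euclidean norms, put

$$
d_k=\Bigl(\frac1m\sum_{i=1}^m(v_i-u_i)^2\Bigr)^{1/2},
\qquad
A=\max_i\bigl(1+\|\mathcal K_i\|^2\bigr)^{1/2}.
$$

**Proposition 2.** *Every sequence produced by algorithm 1 satisfies*

$$
\sum_{k\ge0}d_k^2\le\frac{\mathcal R_0}{\sigma^2},
\qquad
\sum_{k\ge1}\|\nabla\mathcal R(\beta^k)\|^2\le\frac{16A^2\mathcal R_0^2}{\sigma^2}.
$$

*If $\beta^0$ solves the unweighted L2-SVM with the same $\lambda$, then $\mathcal R_0\le1$, and hence*

$$
\min_{1\le k\le n}\|\nabla\mathcal R(\beta^k)\|\le\frac{4A}{\sigma\sqrt n}.
$$

**Proof.** Summing inequality 3.2 gives the first bound. Since $xe^{-x}\le1-e^{-x}\le x$ for $x\ge0$, the robust loss of the $i$th instance lies between $\omega_is_i$ and $s_i$. The lower estimate yields

$$
\frac1m\sum_{i=1}^m v_i^2s_i(\beta^{k+1})\le\mathcal R(\beta^{k+1})\le\mathcal R_0,
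$$

$$
\frac1m\sum_{i=1}^m u_i^2s_i(\beta^{k+1})\le\mathcal J_k(\beta^{k+1})\le\mathcal J_k(\beta^k)\le\mathcal R(\beta^k)\le\mathcal R_0.
$$

Now $\|\nabla s_i\|\le2A\sqrt{s_i}$, so equation 3.3 and the Cauchy-Schwarz inequality give

$$
\|\nabla\mathcal R(\beta^{k+1})\|
\le\frac{2A}{m}\sum_{i=1}^m|v_i-u_i|\,(u_i+v_i)\sqrt{s_i(\beta^{k+1})}
\le4A\sqrt{\mathcal R_0}\,d_k.
$$

Squaring and summing proves the second bound. Finally, the upper estimate on the loss shows that $\mathcal R$ is at most the unweighted L2-SVM objective. That objective equals $1$ at $\beta=0$, so it is at most $1$ at its minimizer. $\square$

## 5 Conclusion

We have reproved the convergence theorem for RSVC from two relations. A change in the weights forces a decrease of the objective, and the gradient at a new iterate is linear in that change. These relations also accommodate inexact solvers and give a rate free of $\lambda$ for the L2-SVM initialization. Like the original theorem, theorem 1 concerns limit points and does not assert that the whole sequence converges.

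## Appendix: The Logarithmic Loss

Feng et al. (2016) remark that their theorem extends, through a second auxiliary lemma, to the loss $\sigma^2\log(1+s_i/\sigma^2)$ with weights $\omega_i=(1+s_i/\sigma^2)^{-1}\in(0,1]$. In our proof, only inequality 3.1 changes.

In this case $s_i=\sigma^2(\omega_i^{-1}-1)$, and the loss is $-\sigma^2\log\omega_i$. Define $u_i$ and $v_i$ as before and put $t=u_i/v_i$. Using $\log t\le t-1$ and $|1-t|\ge|v_i-u_i|$, we obtain

$$
\frac{u_i^2}{\sigma^2}\bigl(s_i(\beta^k)-s_i(\beta^{k+1})\bigr)
=1-t^2
=2(1-t)-(1-t)^2
\le(\log v_i^2-\log u_i^2)-(v_i-u_i)^2.
$$

The first bracket on the right is the decrease of the $i$th loss divided by $\sigma^2$, so inequality 3.2 follows. The gradient of the loss is again $\omega_i\nabla s_i$, so equation 3.3 holds, and with it theorem 1. Propositions 1 and 2 carry over as well, the latter by way of $x/(1+x)\le\log(1+x)\le x$ for $x\ge0$.
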